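# Limit laws for projected likelihood contrasts in finite mixture models with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the null distribution of the projected likelihood contrast (PLC) for mixtures with any number $k$ of components, arbitrary known proportions and vector parameters. Both hypotheses of the limit theorem of Sengupta and Mazumder are replaced by a condition which analytic identifiable models satisfy automatically, and the limit is made explicit. In the degenerate case, where the statistic was known only to tend to zero, we find the limit law of $N$ times the statistic, $N$ being the sample size. For equal proportions and a compact parameter space, the limit obtained for fixed large $k$ persists if and only if $k=o(\sqrt N)$, and a new family of laws appears at $k\asymp\sqrt N$. For Gaussian location mixtures the statistic is identically zero with two equal proportions, and in one dimension it has a quartic normal limit, after rescaling, with all other proportions. Local power functions are obtained for Gaussian mixtures.

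*AMS subject classifications:* Primary 62F05; secondary 62E20, 62H30.

*Keywords and phrases:* Gaussian mixtures, known mixing proportions, projected likelihood contrast, tangent cone.

## 1. Introduction

A first question about a finite mixture is whether more than one population is present at all. We study it when the mixing proportions are known and the components share a nuisance parameter. Let $\{f(\cdot|\theta,\eta):\theta\in\Theta\subset\mathbb R^d,\ \eta\in\mathcal E\subset\mathbb R^q\}$ be a family of densities. Let $p_1,\dots,p_k$, $k\ge2$, be positive numbers with sum one, and put $p_*=\min_jp_j$. The model is

$$g(z|\theta_1,\dots,\theta_k,\eta)=\sum_{j=1}^kp_jf(z|\theta_j,\eta),\tag{1.1}$$

and homogeneity means $\theta_1=\dots=\theta_k$.

We recall the closest work on the likelihood ratio test (LRT). Goffinet et al. [8] treated two normal components with known proportions, and Chen et al. [3] used a penalty to keep an unknown proportion away from zero. Kasahara and Shimotsu [11] allowed vector and structural parameters. The tangent cone method of Chernoff [5] was carried over to mixtures by Dacunha-Castelle and Gassiat [6] and Liu and Shao [12]. Algebraic and analytic geometry were applied to singular models by Drton [7] and Watanabe [20]. Limits against arbitrary mixing distributions are in Azaïs et al. [1] and Gu et al. [10]. Score tests over the cone of covariance matrices are studied by Gu [9] and Qian [13], and plug-in nuisance estimates in boundary problems by Chen and Liang [4].

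Let $L_N$ be the log-likelihood of $Z_1,\dots,Z_N$ under (1.1), and let $(\hat\theta,\hat\eta)$ be the maximum likelihood estimator under homogeneity. The projected likelihood contrast of Sengupta and Mazumder [16] is

$$\Lambda_N=2\Big\{\sup_{\theta_1,\dots,\theta_k}L_N(\theta_1,\dots,\theta_k,\hat\eta)-L_N(\hat\theta,\dots,\hat\theta,\hat\eta)\Big\}.\tag{1.2}$$

Their main result, Theorem 2.2 of [16], concerns $d=1$ and $p_1=p_2=\frac12$. It assumes that the first two scores are uncorrelated and that a fourth derivative $C_{04}$ is negative. If the averaged second score vanishes, it gives $\Lambda_N\to0$ in probability. If that average has a nondegenerate normal limit, it gives $\Lambda_N\Rightarrow c^2Z_+^2$. Here $Z$ is standard normal and $x_+=\max(0,x)$. In their example $c^2$ is estimated by simulation.

We improve this theorem in three ways.

1. Theorem 2.2 below dispenses with both hypotheses and identifies the limit for all $d$, $k$ and proportions. The second derivatives of the density may be linearly dependent on the first, or may vanish.
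2. Theorem 2.3 approximates $\Lambda_N$ finely enough to describe it when it tends to zero. It gives the limit of $N\Lambda_N$ in the degenerate case. The approximation holds for proportions depending on $N$, provided $\sqrt Np_*\to\infty$.
3. Theorem 2.4 shows that this last condition is sharp, and finds the limit for equal proportions at and beyond $k\asymp\sqrt N$.

The first result adapts the tangent cone method to (1.2). We know of no earlier form of the second-order limits or of the transition at $k\asymp\sqrt N$. The case $q=0$ is allowed, so the transition also occurs for the ordinary LRT.

Section 2 states the large sample results, and Section 3 works them out for Gaussian mixtures. The proofs for Section 2 are in the Appendix.

## 2. Large sample behaviour of the PLC statistic

Write $\vartheta=(\theta,\eta)$, and let the observations be i.i.d. with density $f_0=f(\cdot|\vartheta_0)$. Let $P$ denote expectation under $f_0$, let $P_N$ denote the sample average, and put $\mathbb G_N=\sqrt N(P_N-P)$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Define

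$$R(z;t,\vartheta)=\frac{f(z|\theta+t,\eta)}{f(z|\theta,\eta)}-1,\qquad R_t=R(\cdot\,;t,\vartheta_0),\qquad \hat R_t=R(\cdot\,;t,\hat\vartheta).$$

The true scores and the averaged estimated scores are the symmetric arrays

$$\xi_r=D_t^rR_t\big|_{t=0},\qquad \bar\xi_r=P_ND_t^r\hat R_t\big|_{t=0}.\tag{2.1}$$

We write $\xi_r[M]$ for the sum of the entrywise products of $\xi_r$ with an array $M$.

Let $S$ be the score for the whole of $\vartheta$ at $\vartheta_0$, and let $\mathcal I=P(SS')$. Let $Qu$ be the residual of $u\in L^2(P)$ after projection on the entries of $S$, and $Q_0u$ its residual after projection on the entries of $\xi_1$ alone. Both are needed, because $\eta$ is fitted under the null and is not refitted under the alternative. Let $W$ be the centred Gaussian process, indexed by mean zero functions, with covariance $\langle Qu,Qv\rangle$. It is applied to arrays entrywise. For a symmetric matrix $\Sigma$ put

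$$J(\Sigma)=\|Q_0\xi_2[\Sigma]\|^2.$$

We use the following conditions, where $m\ge2$ is an integer.

**(R$_m$)** The densities are positive on a common support, $\vartheta_0$ is an interior point, $\mathcal I$ is nonsingular and $\hat\vartheta$ is consistent. For $t$ in a compact convex neighbourhood $B$ of $0$ and $\vartheta$ near $\vartheta_0$, the functions $R(z;t,\vartheta)$, $f(z|\vartheta)/f_0(z)$ and $\log\{f(z|\vartheta)/f_0(z)\}$ have continuous partial derivatives in $(t,\vartheta)$ of orders $0,\dots,m+4$. These are all bounded by one function $F\in L^2(P)$.

**(C)** For each $\epsilon>0$, with probability tending to one, every point with $L_N(\theta_1,\dots,\theta_k,\hat\eta)\ge L_N(\hat\theta,\dots,\hat\theta,\hat\eta)$ has $\max_j|\theta_j-\theta_0|\le\epsilon$.

These are explicit forms of the regularity and consistency assumed in [16]. When the proportions tend to zero, (C) can be deduced from a global condition.

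**(G)** The set $\Theta$ is compact and convex, and (R$_2$) holds with $\Theta_0=\Theta-\theta_0$ contained in the interior of $B$. Some $h\in L^2(P)$ satisfies $\langle h,R_t\rangle\ge|t|^2$ on $B$.

In (G) the densities are understood to be defined slightly beyond $\Theta$. For a location family the last requirement is met by $h(z)=|z-PZ_1|^2$, if fourth moments exist.

**Lemma 2.1.** *Put $\Delta=\hat\vartheta-\vartheta_0$ and $W_N(t)=\sqrt NP_N\hat R_t$.*

(i) *Under* (R$_m$),

$$W_N(t)=\mathbb G_NR_t-\sqrt N\Delta'P(SR_t)+N^{-1/2}e_N(t),\tag{2.2}$$

*where $e_N(0)=0$, and both $e_N$ and $t\mapsto\mathbb G_NR_t$ are $O_P(1)$ in $C^{m+2}(B)$. In that space, $W_N(t)=\mathbb G_N(QR_t)+o_P(1)\Rightarrow W(R_t)$.*

(ii) *Under* (G), *$J(\Sigma)>0$ for every nonzero positive semidefinite $\Sigma$. If also $\sqrt Np_*\to\infty$, then* (C) *holds.*

In the setting of [16], the quantities $\bar C^N_{02}$ and $C_{04}$ are defined through derivatives of the log-likelihood in the half-difference $\tau=(\theta_1-\theta_2)/2$. Expanding $\log(1+\tau^2\xi_2/2+\tau^4\xi_4/24+\cdots)$ shows that $\bar C^N_{02}=\bar\xi_2$ and $C_{04}=-3\|\xi_2\|^2$. The two hypotheses of [16] thus say that $Q_0\xi_2=\xi_2\ne0$.

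We replace them as follows. For $\mathbf t=(t_1,\dots,t_k)$ let $U_{\mathbf t}=\sum_jp_jR_{t_j}$, and suppose that for some $c_0>0$

$$\|U_{\mathbf t}\|\ge c_0\max_j|t_j|^m\quad\text{for all $\mathbf t$ near }0.\tag{2.3}$$

The hypotheses of [16] imply (2.3) with $m=2$, by (A.3) below.

For analytic models, (2.3) amounts to local identifiability. Indeed, suppose that the three functions in (R$_m$) extend holomorphically to a fixed complex neighbourhood of $(0,\vartheta_0)$, with a square integrable bound. Cauchy's estimates give the derivative bounds for every $m$, and $\|U_{\mathbf t}\|^2$ is real analytic. By Łojasiewicz's inequality [2], a nonnegative real analytic function with an isolated zero is locally bounded below by a multiple of a power of the distance to that zero. So (2.3) holds for some $m$ as soon as $U_{\mathbf t}\neq0$ for small $\mathbf t\ne0$.

Let $\mathcal T$ be the cone of all $L^2(P)$ limits of $a_nU_{\mathbf t_n}$ with $a_n>0$ and $\mathbf t_n\to0$. When $d=1$, the function $x(t)=\langle R_t,\xi_1\rangle/\|\xi_1\|^2$ has derivative one at zero. We may therefore define $\psi$ near zero by $\psi(x(t))=Q_0R_t$.

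**Theorem 2.2.** *Let the proportions be fixed, and assume* (R$_m$), (C) *and* (2.3).

(i) *The cone $\mathcal T$ lies in a finite dimensional space, and*

$$\Lambda_N=\max_{v\in\mathcal T,\ \|v\|=1}(\mathbb G_NQv)_+^2+o_P(1)\ \Longrightarrow\ \max_{v\in\mathcal T,\ \|v\|=1}W(v)_+^2 .$$

(ii) *Let $d=1$ and $k=2$. There is a least $r\in\{2,\dots,m\}$ for which $\zeta=\{p_1p_2^r+p_2(-p_1)^r\}\psi^{(r)}(0)$ is nonzero. Put*

$$c^2=\|Q\zeta\|^2/\|\zeta\|^2\in[0,1].$$

*The limit is $c^2Z_+^2$ if $r$ is even and $c^2Z^2$ if $r$ is odd. In particular it is always $c^2Z_+^2$ for equal proportions. If $Q_0\xi_2\ne0$, then $r=2$ and $c^2=\|Q\xi_2\|^2/\|Q_0\xi_2\|^2$.*

The role of parity resembles that found by Rotnitzky et al. [15] for the LRT with singular information.

Theorem 2.2 does not give the size of $\Lambda_N$ when its limit is zero. For this we keep a cubic term. Let

$$\mathcal X=\Big\{x\in(\mathbb R^d)^k:\sum_jp_jx_j=0\Big\},\qquad\Sigma_x=\sum_jp_jx_jx_j',\qquad\Gamma_x=\sum_jp_jx_j^{\otimes3},$$

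and for $a>0$ define

$$M_N(a)=N\max_{x\in\mathcal X}\Big\{\bar\xi_2[\Sigma_x]+\frac13\bar\xi_3[\Gamma_x]-\frac a4J(\Sigma_x)\Big\}.\tag{2.4}$$

Let $\mathcal K$ be the cone of positive semidefinite $d\times d$ matrices of rank at most $\kappa=\min(k-1,d)$, and put

$$\gamma=\frac{1-2p_*}{\sqrt{p_*(1-p_*)}}.$$

If $Q\xi_2=0$, then $\xi_2=bS$ for a linear map $b$. In that case put $\chi(\cdot,\vartheta)=(D_\theta^2f-b\,D_\vartheta f)/f$, evaluated at $\vartheta$, and let $\chi_i$ be its derivative in the $i$th coordinate of $\vartheta$ at $\vartheta_0$. Define the random matrix $A=\sum_iY_iW(\chi_i)$, where $Y\sim N(0,\mathcal I^{-1})$ is independent of $W$.

**Theorem 2.3.** *Let $k$ and the proportions possibly depend on $N$, with $\kappa$ constant and $\sqrt Np_*\to\infty$. Assume* (R$_2$), (C), *and $J>0$ on $\mathcal K\setminus\{0\}$. Then for every $\epsilon\in(0,1)$,*

$$\Pr\{M_N(1+\epsilon)\le\Lambda_N\le M_N(1-\epsilon)\}\to1.\tag{2.5}$$

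*The following conclusions hold.*

(i) *We have*

$$\Lambda_N=\max_{\Sigma\in\mathcal K\setminus\{0\}}\frac{N(\bar\xi_2[\Sigma])_+^2}{J(\Sigma)}+o_P(1)\ \Longrightarrow\ \mathcal L_\infty:=\max_{\Sigma\in\mathcal K\setminus\{0\}}\frac{W(\xi_2[\Sigma])_+^2}{J(\Sigma)}.$$

*The limit is almost surely zero if and only if $Q\xi_2=0$.*

(ii) *If $Q\xi_2=0$ and the proportions are fixed, then*

$$N\Lambda_N\Longrightarrow\max_{x\in\mathcal X}\Big\{A[\Sigma_x]+\frac13W(\xi_3[\Gamma_x])-\frac14J(\Sigma_x)\Big\}.$$

(iii) *If $\bar\xi_2=0$ with probability tending to one, then*

$$\Lambda_N=\{1+o_P(1)\}\,\frac N{12}\max_{x\in\mathcal X\setminus\{0\}}\frac{\bar\xi_3[\Gamma_x]^4}{J(\Sigma_x)^3}.\tag{2.6}$$

*If $d=1$ or $k=2$, the maximum equals $\gamma^4\max_{|e|=1}\bar\xi_3[e^{\otimes3}]^4/J(ee')^3$. In particular, $\Pr(\Lambda_N=0)\to1$ for two equal proportions.*

Part (iii) sharpens the degenerate case of [16]. Part (ii) also covers a case missing there, in which $\sqrt N\bar\xi_2\to0$ in probability although $\bar\xi_2$ does not vanish.

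Finally we consider what happens when $\sqrt Np_*$ stays bounded. For $0\le\lambda<\infty$ define

$$\mathcal L_\lambda=\sup\Big\{2\sum_{i=1}^na_iW(R_{t_i})-\Big\|\sum_{i=1}^na_iQ_0R_{t_i}\Big\|^2\Big\}.\tag{2.7}$$

The supremum is over $n\ge0$ and $t_1,\dots,t_n\in\Theta_0$, with repetitions allowed. If $\lambda>0$, every $a_i$ equals $\lambda$. If $\lambda=0$, the $a_i$ range over all positive numbers.

**Theorem 2.4.** *Assume* (G), *and let $p_j=1/k$ with $k=k_N\to\infty$.*

(i) *If $\sqrt N/k\to\lambda\in[0,\infty]$, then $\Lambda_N\Rightarrow\mathcal L_\lambda$, which is almost surely finite. Here $\mathcal L_\infty$ is taken with $\kappa=d$.*

(ii) *Suppose that some $R_t$, $t\in\Theta_0$, lies outside the span of the entries of $S$ and $\xi_2$. Then $\Lambda_N\Rightarrow\mathcal L_\infty$ if and only if $k=o(\sqrt N)$.*

Without a nuisance parameter, $\mathcal L_0$ is the known limit against arbitrary mixtures [1, 10]. For $0<\lambda<\infty$, single components can stay away from $\theta_0$, and their masses remain discrete in the limit.

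## 3. Exact calculations in the case of Gaussian mixtures

We treat the two examples of [16] and one in which $C_{04}=0$. Let $\phi$ be the standard normal density and $H_r$ the Hermite polynomials, so that $\|H_r\|^2=r!$. The true distribution is taken to be standard normal, which for the first two examples loses nothing by invariance. Put $T_r=\mathbb G_NH_r/\sqrt{r!}$.

In all three models the holomorphic extensions described after (2.3) are bounded by $Ce^{|z|^2/8}$ on a small neighbourhood. Finite normal mixtures are identifiable, so (2.3) holds. Condition (C) for fixed proportions is checked at the end of the Appendix.

### 3.1. Null distributions

**Unknown means, common variance.** Here $\bar\xi_2=0$ for every sample. For two equal proportions, Theorem 2.3(iii) has an exact form.

**Proposition 3.1.** *Let $f(\cdot|\theta,\eta)$ be the $d$-variate normal density with mean $\theta\in\mathbb R^d$ and unrestricted covariance matrix $\eta$. Let $p_1=p_2=\frac12$. Then $\Lambda_N=0$ for every sample with nonsingular sample covariance matrix.*

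*Proof.* By affine invariance assume $P_Nz=0$ and $P_Nzz'=I$. Write the two means as $s\pm\tau$, and put $a=|s|^2$, $b=|\tau|^2$ and $y=\sqrt{b(1+a)}$. Twice the average log-likelihood ratio is

$$-a-b+2P_N\log\cosh\{\tau'(z-s)\}\le-a-b+2\log\cosh y.$$

This uses the fact that $u\mapsto\log\cosh\sqrt u$ is increasing and concave, together with $P_N\{\tau'(z-s)\}^2\le y^2$. If $y\le1$, then $b\le1$ and $2\log\cosh y\le y^2\le a+b$. If $y>1$, then $2\log\cosh y\le2y-1\le a+b$, since $2y\le b+(1+a)$. ∎

Local stability of the collapsed fit, for a variance above the largest eigenvalue of the data covariance, is known [14, 17]. Proposition 3.1 is a global statement at the critical value. It shows that the small positive percentiles in Table 1 of [16] cannot be those of (1.2).

Now let $d=1$. Then $\xi_r=H_r$, $J(\Sigma)=2\Sigma^2$ and $\sqrt N\bar\xi_3=\sqrt6\,T_3+o_P(1)$. For any fixed proportions other than $(\frac12,\frac12)$ we have $\gamma>0$, and (2.6) gives

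$$N\Lambda_N=\tfrac38\gamma^4T_3^4+o_P(1)\Longrightarrow\tfrac38\gamma^4Z^4.\tag{3.1}$$

If the means are restricted to a compact interval around the true mean, (G) holds with $h(z)=z^2$. For $k\ge3$ equal proportions with $k=o(\sqrt N)$ we obtain

$$\frac{N(k-1)^2}{(k-2)^4}\,\Lambda_N\Longrightarrow\tfrac38Z^4.$$

Together with Theorem 2.4, this shows that $\Lambda_N\to0$ in probability if and only if $k=o(\sqrt N)$.

**Unknown variances, common mean.** Let $f(z|\theta,\eta)=\theta^{-1}\phi((z-\eta)/\theta)$ with $\theta>0$. Then $\xi_1=H_2$ and $\xi_2=H_4+H_2$, so the two scores are correlated in this parametrization. Since $Q\xi_2=Q_0\xi_2=H_4$, for all fixed proportions

$$\Lambda_N=(T_4)_+^2+o_P(1)\Longrightarrow Z_+^2.\tag{3.2}$$

Thus $c^2=1$, in place of the simulated value $0.69070$ in [16]. The asymptotic 5% point is $2.71$ in place of $1.86$.

**A vanishing second score.** Let $f(\cdot|\theta,\eta)$ be the $N(\theta,\eta-\theta^2)$ density, with $|\theta|\le\frac12$, $\frac12\le\eta\le2$ and $\vartheta_0=(0,1)$. The Hermite generating function gives $\xi_r=H_r(1)H_r$ and $x(t)=t$. Hence $\xi_2=0$ and $\xi_4=-2H_4$. So $C_{04}=0$ and $\sqrt N\bar\xi_2\to0$ in probability. Nevertheless, for two equal proportions Theorem 2.2(ii) applies with $r=4$ and gives $\Lambda_N\Rightarrow Z_+^2$.

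### 3.2. Power functions

Let $d=1$, fix the proportions and $x\in\mathcal X$, and let $z_\alpha$ be the upper $\alpha$ point of $Z$, with $\alpha<\frac12$. Consider densities $\phi(1+N^{-1/2}u_N)$ with $u_N\to u$ in $L^2(P)$. Their log-likelihood ratio is $\mathbb G_Nu-\frac12\|u\|^2+o_P(1)$. By contiguity and Le Cam's third lemma [18, Chapters 6 and 7], the expansions in (3.1) and (3.2) persist, and $T_r$ has limiting mean $\langle u,H_r\rangle/\sqrt{r!}$.

In the scale model take $\theta_j^2=1+N^{-1/4}x_j$. Taylor expansion in $L^2(P)$ gives $u=\Sigma_xH_4/8$. The test $\Lambda_N>z_\alpha^2$ has limiting power $\Pr(Z+\sqrt{3/8}\,\Sigma_x>z_\alpha)$. This is the Neyman–Pearson bound, because $\mathbb G_Nu$ is a nonnegative multiple of $T_4$.

In the location model take $\theta_j=N^{-1/6}x_j$ and common variance $1-N^{-1/3}\Sigma_x$. Then $u=\Gamma_xH_3/6$. If $\gamma>0$, the test $N\Lambda_N>\frac38\gamma^4z_{\alpha/2}^4$ has limiting power $\Pr(|Z+\Gamma_x/\sqrt6|>z_{\alpha/2})$. This is the power of the best unbiased test in the limiting normal shift experiment, although $\Lambda_N$ itself tends to zero. For two equal proportions, Proposition 3.1 shows that $\Lambda_N$ detects no alternative at any sample size.

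## Appendix: Proofs of the results of Section 2

The letters $C$ and $c_0$ denote positive constants which may change from line to line. We work on the event, of probability tending to one, that $\hat\vartheta$ lies in the neighbourhood in (R$_m$) and solves the likelihood equations. The classical expansion [18, Theorem 5.41] gives $\sqrt N\Delta=\mathcal I^{-1}\mathbb G_NS+o_P(1)$. Also

$$W_N(0)=0,\qquad DW_N(0)=0,\qquad D^rW_N(0)=\sqrt N\bar\xi_r.$$

Put $t_j=\theta_j-\hat\theta$, $\rho=\max_j|t_j|$, $U=U_{\mathbf t}$ and $\hat U=\sum_jp_j\hat R_{t_j}$. Then

$$\Lambda_N=\sup_{\mathbf t}\ell,\qquad\ell=2NP_N\log(1+\hat U).$$

Under (C), with probability tending to one, the supremum can be restricted to $\rho\le\epsilon_N$, for any sequence $\epsilon_N$ tending to zero slowly enough.

**Lemma A.1.** *Consider a random family of functions $u>-1$, each with an associated number $\delta\ge0$. Suppose that $P_Nu=O_P(N^{-1/2}\delta)$ uniformly. Suppose also that, with probability tending to one, all members satisfy $|u(Z_i)|\le C\delta F(Z_i)$ for $i\le N$, and all members with $\delta\ge2N^{-1/2}$ satisfy $P_Nu^2\ge c_0\delta^2$. Then*

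$$\sup\{\delta:P_N\log(1+u)\ge0\}=O_P(N^{-1/2}).$$

*If $K_N\to\infty$ slowly enough, then uniformly over $\delta\le K_NN^{-1/2}$,*

$$2P_N\log(1+u)=2P_Nu-P_Nu^2+o_P(\delta^2).$$

*Proof.* Since $F\in L^2(P)$, we have $K_NN^{-1/2}\max_iF(Z_i)=o_P(1)$ for all sufficiently slow $K_N\to\infty$. The expansion follows from $|2\log(1+y)-2y+y^2|\le2|y|^3$ for $|y|\le\frac12$.

Suppose that $\delta>K_NN^{-1/2}$ and $P_N\log(1+u)\ge0$. Put $a=K_N/(\sqrt N\delta)<1$. By concavity of the logarithm, and the same expansion applied to $au$,

$$0\le2NP_N\log(1+au)\le O_P(K_N)-\{c_0-o_P(1)\}K_N^2.$$

So the probability that such a member exists tends to zero. Since $K_N$ may diverge arbitrarily slowly, the first assertion follows. ∎

### Proof of Lemma 2.1

(i) Let $\dot R_t=D_\vartheta R(\cdot\,;t,\vartheta_0)$. Differentiating the identity $P\{R(\cdot\,;t,\vartheta)f(\cdot|\vartheta)/f_0\}=0$ gives $P\dot R_t=-P(SR_t)$. Taylor expansion in $\vartheta$ then gives (2.2), with

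$$e_N(t)=\sqrt N\Delta'\mathbb G_N\dot R_t+NP_N(\hat R_t-R_t-\Delta'\dot R_t).$$

This vanishes at $t=0$. The $t$-derivatives of the last term, up to order $m+2$, are bounded by $CN|\Delta|^2P_NF=O_P(1)$. The $t$-derivatives of $R_t$ and $\dot R_t$ up to that order are Lipschitz in $t$ with constant $CF$. They therefore form Donsker classes [18, Example 19.7]. With the expansion of $\Delta$, this proves (i).

(ii) We first derive bounds which use only (R$_2$). Put

$$s=\sum_jp_jt_j,\qquad\delta=|s|+\sum_jp_j|t_j|^2,\qquad\text{so that}\quad\rho^2\le\delta/p_*.\tag{A.1}$$

Uniformly over $k$, the proportions and $\mathbf t\in B^k$,

$$|\hat U|\le C\delta F,\qquad\sqrt NP_N\hat U=\sum_jp_jW_N(t_j)=O_P(\delta),\qquad P_N\hat U^2=\|U\|^2+o_P(\delta^2).\tag{A.2}$$

The second relation holds because $W_N(t)=O_P(|t|^2)$ uniformly. For the others, write

$$U=\xi_1[s]+\sum_jp_j\int_0^1(1-y)\,(D^2R)_{yt_j}[t_jt_j']\,dy,$$

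and likewise for $\hat U$. This gives the first relation, and also $|\hat U-U|\le C|\Delta|\delta F$. It further expresses $U$ as an integral of entries of $\xi_1$ and of $D^2R_t$, $t\in B$, against a signed measure of total variation at most $C\delta$. Products of two such entries are continuous in a compact parameter and bounded by $F^2$, so they obey a uniform law of large numbers. Hence $P_NU^2=\|U\|^2+o_P(\delta^2)$, and (A.2) follows.

Now assume (G). We have $\langle h,U\rangle\ge\sum_jp_j|t_j|^2$ and $\|\xi_1[s]\|\le\|U\|+C\sum_jp_j|t_j|^2$. Since $\mathcal I$ is nonsingular, $\|U\|\ge c_0\delta$. With probability tending to one $\Theta-\hat\theta\subset B$, so Lemma A.1 applies to the whole model, whatever the proportions. It gives $\delta=O_P(N^{-1/2})$ on $\{\ell\ge0\}$. If $\sqrt Np_*\to\infty$, then (A.1) yields (C).

Finally, $\langle h,R_t\rangle-|t|^2$ has a minimum at $t=0$. Therefore $\langle h,\xi_1\rangle=0$ and $\langle h,Q_0\xi_2[\Sigma]\rangle\ge2\operatorname{tr}\Sigma$ for positive semidefinite $\Sigma$. This gives $J(\Sigma)>0$ when $\Sigma\neq0$. ∎

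### Proof of Theorem 2.2

(i) Let $\mathcal H$ be the span of the entries of $\xi_1,\dots,\xi_m$, and put

$$V=\sum_{r=1}^m\frac1{r!}\,\xi_r\Big[\sum_jp_jt_j^{\otimes r}\Big]\in\mathcal H.$$

Then $|U-V|\le C\rho^{m+1}F$. By (2.3) there is $\rho_0>0$ such that $\|V\|\ge c_0\rho^m$ for $\rho\le\rho_0$. In this proof only, set $\delta=\|V\|+N^{-1/2}$. Since $R(z;0,\vartheta)=0$, uniformly over $\rho\le\epsilon_N$ we have

$$|\hat U-V|\le C(\rho^{m+1}+\rho|\Delta|)F=o_P(\delta)F.$$

As $\mathcal H$ is finite dimensional, it follows that $|\hat U(Z_i)|\le C\delta F(Z_i)$ with probability tending to one, and that $P_N\hat U^2=\|V\|^2+o_P(\delta^2)$.

Taylor expansion of $t\mapsto\mathbb G_NR_t$ gives $\mathbb G_N(U-V)=O_P(\rho^{m+1})$, and $e_N(t_j)=O_P(\rho)$. So by (2.2),

$$\sqrt NP_N\hat U=\mathbb G_NV-\sqrt N\Delta'P(SV)+O_P(\rho^{m+1}+\rho N^{-1/2})=\mathbb G_N(QV)+o_P(\delta).$$

Lemma A.1 now applies. With $v=\sqrt NV$, we have $\|v\|=O_P(1)$ on $\{\ell\ge0\}$. Uniformly for bounded $v$,

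$$\ell=2\mathbb G_N(Qv)-\|v\|^2+o_P(1).$$

If $\rho\le\rho_0$ and $v$ is bounded, then $\rho=O(N^{-1/(2m)})$, so the restriction $\rho\le\epsilon_N$ is inactive.

The set $\mathcal V=\{V:\rho\le\rho_0\}$ is a polynomial image of a semialgebraic set, and hence is semialgebraic. Its tangent cone at zero is $\mathcal T$, because $V\to0$ exactly when $\rho\to0$, and then $\|U-V\|=o(\|V\|)$. By [7, Lemma 3.3], every tangent vector of a semialgebraic set is the right derivative of a curve in the set. Thus each point of $\mathcal T$ is a limit of points $v_N\in\sqrt N\mathcal V$. Conversely, every accumulation point of a sequence $v_N\in\sqrt N\mathcal V$ lies in $\mathcal T$. By compactness, the distance from either set to the other tends to zero uniformly on bounded sets. Therefore

$$\Lambda_N=\sup_{v\in\mathcal T}\{2\mathbb G_N(Qv)-\|v\|^2\}+o_P(1).$$

Maximization along rays and the central limit theorem give (i).

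(ii) We have $R_t=x(t)\xi_1+\psi(x(t))$, with $\psi\perp\xi_1$ and $\psi(0)=\psi'(0)=0$. Use local coordinates $(s,\tau)$ defined by $x(t_1)=s+p_2\tau$ and $x(t_2)=s-p_1\tau$. In $L^2(P)$, as $(s,\tau)\to0$,

$$U=s\xi_1+p_1\psi(p_2\tau)+p_2\psi(-p_1\tau)+o(|s|).$$

If no $r\le m$ had the stated property, then $s=0$ would give $\|U\|=o(|\tau|^m)$, contradicting (2.3). Hence

$$U=s\xi_1+\tau^r\zeta/r!+o(|s|+|\tau|^r).$$

So $\mathcal T=\{a\xi_1+b\zeta\}$, where $a\in\mathbb R$, and where $b\ge0$ for even $r$ and $b\in\mathbb R$ for odd $r$. Since $Q\xi_1=0$ and $\zeta\perp\xi_1$, part (i) gives the stated limits. The last assertion follows from $\psi''(0)=Q_0\xi_2$. ∎

### Proof of Theorem 2.3

Use $s$ and $\delta$ from (A.1), and put $x_j=t_j-s$, so that $x\in\mathcal X$.

As $x$ ranges over $\mathcal X$, the matrix $\Sigma_x$ ranges over exactly $\mathcal K$. Its rank is clearly at most $\kappa$. Conversely, $\sum_{i\le\kappa}e_ie_i'$ is obtained from $x_j=\sum_iy_{ij}e_i$, where the vectors $(y_{ij})_{j\le k}$ are centred and orthonormal for the weights $p_j$.

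Let $V=\xi_1[s]+\frac12\xi_2[\Sigma_x]$. Define $s_\Sigma$, linearly in $\Sigma$, by $\xi_1[s_\Sigma]=-\frac12(\xi_2[\Sigma]-Q_0\xi_2[\Sigma])$. Since $\mathcal K$ is a closed cone, $J(\Sigma)\ge c_0(\operatorname{tr}\Sigma)^2$ on $\mathcal K$. Therefore

$$\|U-V\|\le C\rho\delta,\qquad\|V\|^2=\|\xi_1[s-s_{\Sigma_x}]\|^2+\tfrac14J(\Sigma_x)\ge c_0\delta^2.\tag{A.3}$$

By (A.2) and (A.3), Lemma A.1 applies on $\{\rho\le\epsilon_N\}$. Choose $K_N$ so that also $K_N/(\sqrt Np_*)\to0$, and take $\epsilon_N^2\ge K_N/(\sqrt Np_*)$. By (A.1), the set $\mathcal D_N=\{\delta\le K_NN^{-1/2}\}$ lies in $\{\rho\le\epsilon_N\}$. With probability tending to one it contains $\{\ell\ge0\}$.

Expand $W_N$ to third order. Its fourth derivatives are uniformly $O_P(1)$, so

$$2P_N\hat U=\bar\xi_2\Big[\sum_jp_jt_jt_j'\Big]+\frac13\bar\xi_3\Big[\sum_jp_jt_j^{\otimes3}\Big]+O_P(N^{-1/2}\rho^2\delta).$$

By (A.1) the remainder is $O_P\{\delta^2/(\sqrt Np_*)\}=o_P(\delta^2)$. The two raw moments differ from $\Sigma_x$ and $\Gamma_x$ by $O(\delta^2)$, while $\bar\xi_2$ and $\bar\xi_3$ are $O_P(N^{-1/2})$. By (A.3), all the errors can be absorbed into $\|V\|^2$. Uniformly on $\mathcal D_N$,

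$$N^{-1}\ell=\bar\xi_2[\Sigma_x]+\tfrac13\bar\xi_3[\Gamma_x]-\{1+o_P(1)\}\|V\|^2.\tag{A.4}$$

Since $\|V\|^2\ge J(\Sigma_x)/4$, the upper bound in (2.5) follows.

For the lower bound, let $x$ attain the maximum in (2.4), and put $v=\operatorname{tr}\Sigma_x$. The maximum is nonnegative, and $|\Gamma_x|\le v^{3/2}p_*^{-1/2}$. Thus $v^2\le O_P(N^{-1/2})(v+v^{3/2}p_*^{-1/2})$, which gives

$$v=O_P\{N^{-1/2}+(Np_*)^{-1}\}=O_P(N^{-1/2}).\tag{A.5}$$

The point with $t_j=s_{\Sigma_x}+x_j$ therefore lies in $\mathcal D_N$ with probability tending to one. At this point $\|V\|^2=J(\Sigma_x)/4$. Taking $a=1+\epsilon$ and using (A.4) completes the proof of (2.5).

(i) The bound (A.5) also holds for the maximizer when the cubic term is omitted from (2.4). At either maximizer,

$$N\bar\xi_3[\Gamma_x]=O_P(N^{-1/4}p_*^{-1/2})=o_P(1).$$

Maximizing the other two terms along the rays of $\mathcal K$ gives

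$$M_N(a)=a^{-1}\max_{\Sigma\in\mathcal K\setminus\{0\}}N(\bar\xi_2[\Sigma])_+^2/J(\Sigma)+o_P(1).$$

Now use (2.5) and Lemma 2.1(i). The limit vanishes almost surely exactly when $Q\xi_2[\Sigma]=0$ on $\mathcal K$, and $\mathcal K$ spans the symmetric matrices.

(ii) The likelihood equations give $\bar\xi_2=P_N\chi(\cdot,\hat\vartheta)$, and $\chi(\cdot,\vartheta_0)=0$ almost surely. Let $\chi_{il}$ denote the second derivatives at $\vartheta_0$. Differentiating $P\{\chi(\cdot,\vartheta)f(\cdot|\vartheta)/f_0\}=0$ once and twice gives

$$P\chi_i=0,\qquad P\chi_{il}=-P(\chi_iS_l+\chi_lS_i).$$

With $Y_N=\sqrt N\Delta$, second order Taylor expansion yields

$$N\bar\xi_2=\sum_iY_{N,i}\Big\{\mathbb G_N\chi_i-\sum_lY_{N,l}P(\chi_iS_l)\Big\}+o_P(1)=\sum_iY_{N,i}\,\mathbb G_N(Q\chi_i)+o_P(1).$$

The range of $Q$ is orthogonal to $S$. Hence $(N\bar\xi_2,\sqrt N\bar\xi_3)\Rightarrow(A,W(\xi_3))$. Replacing $x$ by $N^{-1/2}x$ in (2.4) gives

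$$NM_N(a)=\max_{x\in\mathcal X}\Big\{N\bar\xi_2[\Sigma_x]+\frac13\sqrt N\bar\xi_3[\Gamma_x]-\frac a4J(\Sigma_x)\Big\}.$$

For fixed proportions $J(\Sigma_x)\ge c_0|x|^4$, so this maximum is continuous in the two coefficient arrays and in $a>0$. The assertion follows from (2.5).

(iii) For $u\in\mathbb R$ and $w>0$ we have $\max_{y\in\mathbb R}(uy^3/3-wy^4/4)=u^4/(12w^3)$. Apply this along each line through the origin in $\mathcal X$. When $\bar\xi_2=0$ it gives $M_N(a)=a^{-3}M_N(1)$, and (2.5) gives (2.6).

If $d=1$ or $k=2$, the $x_j$ lie on one line through the origin. It remains to show that $\gamma$ is the largest third moment of a standardized real variable $X$ whose values carry the probabilities $p_j$. For equal weights this is due to Wilkins [21]. Put $\beta=\sqrt{(1-p_*)/p_*}$. Cantelli's inequality gives $X\le\beta$, and so

$$0\ge E\{(X-\beta)(X+1/\beta)^2\}=EX^3-(\beta-1/\beta)=EX^3-\gamma.$$

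Equality holds when $X=\beta$ on a component of weight $p_*$ and $X=-1/\beta$ on the others. Finally, $\gamma=0$ for two equal proportions. ∎

### Proof of Theorem 2.4

(i) For $\lambda=\infty$, use Lemma 2.1(ii) and Theorem 2.3(i). Let $\lambda<\infty$, and put $\lambda_N=\sqrt N/k$.

Let $w\in C^2(B)$ satisfy $w(0)=0$ and $Dw(0)=0$. For a finite list $\pi=(a_i,t_i)_{i\le n}$ define

$$\Psi(w;\pi)=2\sum_ia_iw(t_i)-\Big\|\sum_ia_iQ_0R_{t_i}\Big\|^2,\qquad\mu(\pi)=\sum_ia_i|t_i|^2.$$

Let $\Psi(w)$ be the supremum over the lists allowed in (2.7). Since $h\perp\xi_1$, we have $\langle h,Q_0R_t\rangle\ge|t|^2$. Hence

$$\Psi(w;\pi)\le C\|w\|_{C^2}\,\mu(\pi)-c_0\mu(\pi)^2.$$

Only lists with $\mu(\pi)\le C\|w\|_{C^2}$ matter for the supremum. It follows that $\Psi$ is finite and locally Lipschitz in $w$. By Lemma 2.1(i), $\Psi(W_N)\Rightarrow\mathcal L_\lambda$.

The proof of Lemma 2.1(ii) showed that $\sqrt N\delta=O_P(1)$ on $\{\ell\ge0\}$. By Lemma A.1 and (A.2), uniformly for bounded $\sqrt N\delta$,

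$$\ell=2\lambda_N\sum_jW_N(t_j)-\Big\|\lambda_N\sum_jR_{t_j}\Big\|^2+o_P(1).\tag{A.6}$$

*Upper bound.* Since $Q_0$ is a contraction, on $\{\ell\ge0\}$ we have $\ell\le\Psi(W_N;\pi)+o_P(1)$, where $\pi=(\lambda_N,t_j)_{j\le k}$ and $\mu(\pi)=O_P(1)$.

The $t_j$ lie in $\Theta-\hat\theta$. As $\Theta_0$ is convex with zero in its interior, multiplication by a common factor $1-O_P(N^{-1/2})$ moves them into $\Theta_0$. If $\lambda>0$, also replace $\lambda_N$ by $\lambda$. The list is now allowed in (2.7). Because $DW_N(t)=O_P(|t|)$ and $\|DQ_0R_t\|\le C|t|$ uniformly, both sums in $\Psi(W_N;\pi)$ change by $o_P(\mu(\pi))$. Thus $\Lambda_N\le\Psi(W_N)+o_P(1)$.

*Lower bound.* Fix an allowed list $\pi$ whose points are interior to $\Theta_0$. Place $n_i$ components at $\hat\theta+t_i$, where $n_i=1$ if $\lambda>0$ and $n_i=\lfloor a_i/\lambda_N\rfloor$ if $\lambda=0$. These make up a fraction $O(N^{-1/2})$ of all components. Place the others at $\hat\theta+N^{-1/2}y$, where

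$$\xi_1[y]=-\sum_ia_i(R_{t_i}-Q_0R_{t_i}).$$

This configuration is feasible with probability tending to one. It has $\delta=O(N^{-1/2})$ and $\sqrt NU\to\sum_ia_iQ_0R_{t_i}$ in $L^2(P)$. Also $\sqrt NW_N(N^{-1/2}y)=o_P(1)$. By (A.6), $\Lambda_N\ge\Psi(W_N;\pi)+o_P(1)$.

Enumerate a countable set of such lists which is dense among the allowed lists of each length. Let $\Psi_n(w)$ be the maximum of $\Psi(w;\pi)$ over the first $n$ of them. Then $\Psi_n\uparrow\Psi$ pointwise, and for each $n$

$$\Psi_n(W_N)+o_P(1)\le\Lambda_N\le\Psi(W_N)+o_P(1).$$

Letting $N\to\infty$ and then $n\to\infty$ proves (i).

(ii) Fix $\lambda<\infty$. Let $a=\lambda$ if $\lambda>0$, and $a=1$ otherwise. Given $\Sigma=\sum_{i\le d}e_ie_i'$, take the list with $n$ copies of $(a,e_i/\sqrt{an})$ for each $i$. As $n\to\infty$, its value in (2.7) tends to $W(\xi_2[\Sigma])-J(\Sigma)/4$. Maximizing over $\Sigma$ gives $\mathcal L_\lambda\ge\mathcal L_\infty$ almost surely.

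The variable $\mathcal L_\infty$ is a function of $W(\xi_2)$. For the point $t$ in the hypothesis, $W(R_t)$ has a nondegenerate normal distribution given $W(\xi_2)$. Since

$$\mathcal L_\lambda\ge2aW(R_t)-a^2\|Q_0R_t\|^2,$$

we have $\mathcal L_\lambda>\mathcal L_\infty$ with positive probability. So the two laws differ. If $k$ is not $o(\sqrt N)$, then $\sqrt N/k$ has a finite limit along a subsequence, and (i) completes the proof. ∎

### Condition (C) in the Gaussian examples

We follow Wald [19]. Compactify $\Theta$ by adding $\infty$ in the location model, and $0$ and $\infty$ in the scale model. Assign the zero density to the added points. At any point other than $(\theta_0,\dots,\theta_0)$, the function $g(\cdot|\theta_1,\dots,\theta_k,\eta_0)$ is a sub-probability density different from $f_0$. Hence $P\log(g/f_0)<0$.

In the location model and in the third example, the densities are bounded for $\eta$ near $\eta_0$. By monotone convergence, each such point has a neighbourhood in $(\theta_1,\dots,\theta_k,\eta)$ and a constant $K$ for which $w=\max\{-K,\sup\log(g/f_0)\}$ is integrable with $Pw<0$. Here the supremum is over the neighbourhood. A finite cover and the law of large numbers give (C), since the fitted null likelihood is at least that of $f_0$.

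In the scale model, define $w$ with $\eta$ fixed at $\eta_0=0$. It is integrable because $f(z|\theta,0)\le1/|z|$. Evaluate it at the residuals $Z_i-\bar Z$. The convergence in probability $N^{-1}\sum_iw(Z_i-\bar Z)\to Pw$ is clear for bounded Lipschitz functions. It extends to all $w\in L^1(P)$, because each residual has density at most $\sqrt2\,\phi$. The fitted null likelihood is at least that at $(\theta_0,\bar Z)$, so the same covering argument gives (C). ∎
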